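# How much can supervision improve a parcellation? Sharp rates for block-constant prediction from networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to predict a phenotype from a brain network is to divide the $n$ nodes into $K$ communities and regress on the total connectivity between each pair of communities. Supervised community detection chooses this parcellation with the response in view. We ask how much that choice can gain when no community structure is assumed, either in the networks or in the true coefficients. For standardized, arbitrarily correlated edges and coefficients in a Euclidean ball, we show that the worst-case excess risk of the best parcellation shared by $T$ responses is of order
$$\Big(K+\frac nT\log\big(1+K^2/n\big)\Big)^{-1},\qquad K\le n/4 .$$
Without supervision the order is $1/K$, which a uniformly random parcellation already attains. Thus, for one response and $K\le\sqrt n$, supervision is worth squaring the number of communities. The optimal rate is attained in polynomial time by rounding an unconstrained fit, which also gives the minimax rate from a finite sample. In contrast, every deterministic clustering of the marginal edge–response covariances can lose half of the signal.

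## 1 Introduction

Connectivity between individual brain locations is noisy, so neuroimaging studies usually report effects for *cells*, the sets of edges joining two brain systems. The systems typically come from an atlas such as that of Power et al. (2011), and prediction methods that use them tend to treat the atlas as given (Kessler et al., 2022). Many atlases are available (Arslan et al., 2018), and functional parcellations appear to change with the state of the subject (Salehi et al., 2020).

Arroyo and Levina (2020) proposed learning the parcellation together with the regression, by constraining the coefficients to be constant on cells. On schizophrenia data with 14 communities, this raised cross-validated accuracy from 62% to 79%. Their theory concerns recovery of the communities when the true coefficients are exactly block-constant and the networks have the same blocks. They also treat $K$ as a regularization parameter, and suggest using blocks to approximate more general models. This raises questions that do not presuppose any true communities. How much accuracy is lost by insisting on $K$ of them? How much of the loss can supervision recover? How many responses can one parcellation serve?

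Existing block approximation results do not answer these questions. For bounded matrices, the weak regularity lemma gives error $O(1/\sqrt{\log K})$ in cut norm (Frieze and Kannan, 1999). Boedihardjo et al. (2023) use randomized rounding to obtain this rate in normalized Frobenius norm for positive semidefinite matrices. They also show that for general matrices the Frobenius error need not vanish unless $K=n-o(n)$. Polynomial rates are available under smoothness assumptions (Gao et al., 2015). The closest work in terms of loss is compressed least squares, where regression on $d$ random projections has excess risk $O(1/d)$ (Maillard and Munos, 2009; Kabán, 2014). A parcellation supplies about $K^2/2$ features, but all of them are determined by one partition of the nodes.

Here we determine the worst-case loss up to absolute constants. Without supervision, the cells are worth only about $K$ features. With supervision they are worth $n\log(1+K^2/n)$ features, which is of order $K^2$ until $K$ reaches $\sqrt n$. Several responses must share this budget.

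The upper bound comes from a randomized rounding scheme with three known ingredients. These are CountSketch (Charikar et al., 2004), the removal of leading eigenvectors before sketching, as in the Hutch++ trace estimator (Meyer et al., 2021), and the subsampling and one-bit quantization of a Kashin representation, as in distributed mean estimation (Chen et al., 2020). The new step is to carry out all three within one partition of the nodes, acting on both sides of the matrix. The lower bound counts contingency tables.

Section 2 defines the problem and Section 3 describes the rounding. Section 4 states the rates and their consequences for estimation and interpretation. Section 5 discusses limitations, and the proofs are in the Appendix.

## 2 Parcellations as approximations

Let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with zero diagonal, and let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or spectral norm. The $u$th coordinate vector is $e_u$, and $A_u=Ae_u$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

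A parcellation is a membership matrix $Z\in\{0,1\}^{n\times K}$ with one 1 in each row. The set of these is $\mathcal Z_{n,K}$, and empty communities are allowed. A subject has a random network $A\in\mathcal S_n$ and responses $Y_1,\dots,Y_T$. For a coefficient matrix $B\in\mathcal S_n$, define
$$\mathcal E(Z,B)=\min_{C=C^\top}\ \mathbb E\,\langle A,\;B-ZCZ^\top\rangle^2 .$$
If a response follows a linear model with coefficients $B$, this is the excess risk of the best linear regression on the cell totals $Z^\top AZ$. It compares predictions, so it can be small even when $B$ is far from every block-constant matrix.

**Remark 1.** Suppose a loss has second derivative at most $\beta$ in the linear predictor, and $B$ minimizes its population risk over $\mathcal S_n$. By Taylor's theorem, the excess risk of any $\tilde B$ is at most $\frac\beta2\mathbb E\langle A,\tilde B-B\rangle^2$. Our approximation upper bounds therefore also apply to logistic regression.

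## 3 Algorithms for rounding coefficients to blocks

Both algorithms assign to each node $u$ a label and a vector $x_u\in\mathbb R^n$, in such a way that nodes with equal labels have equal vectors. The labels define the communities. A matrix $B$ is rounded to
$$\tilde B_{uv}=x_u^\top Bx_v , \tag{1}$$
which has the form $ZCZ^\top$.

### 3.1 Random parcellations

For $K\ge2$, let $k=\lfloor K/2\rfloor$. Give each node an independent uniform label $(h_u,\varepsilon_u)\in\mathbb Z_k\times\{\pm1\}$, and set
$$x_u=\varepsilon_u\sum_{w:\,h_w=h_u}\varepsilon_we_w . \tag{2}$$
This applies CountSketch to both sides of $B$, and the parcellation uses no data.

### 3.2 Supervised rounding

We need the following theorem of Kashin (1977); see Lyubarskii and Vershynin (2010, Theorem 2.2 and Section IV).

**Lemma 1 (Kashin).** *There is an absolute constant $\kappa$ with the following property. Let $1\le d\le j/2$, and let $f_1,\dots,f_j$ be the rows of a uniformly random $j\times d$ matrix with orthonormal columns. With probability at least $1/2$, every $y\in\mathbb R^d$ can be written as $y=\sum_ha_hf_h$ with $\max_h|a_h|\le\kappa\|y\|/\sqrt j$.*

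The responses enter the algorithm only through a positive semidefinite matrix $M$. To round $B_1,\dots,B_T$, we take $M=\sum_tB_t^2$.

---

**Algorithm 1: Supervised rounding**

**Input:** $M\succeq0$ with $\tau=\operatorname{tr}M>0$, a power of two $k\geq 1$, and an integer $L\ge1$.

1. Let $k_u$ be the largest element of $\{1,2,4,\dots,k\}$ with $k_u^2M_{uu}\le L\tau$. Let $G_j=\{u:k_u=j\}$, and let $E_j$ be the coordinate projection onto $G_j$. Run Steps 2–5 independently for each nonempty group $G_j$.

2. Let the columns of $U_j$ be orthonormal eigenvectors of $E_jME_j$ for all eigenvalues exceeding $2\tau/j$. There are $d_j<j/2$ of them. Let $D_j$ be the diagonal matrix of the square roots of these eigenvalues, and put
$$Q_j=E_j-U_jU_j^\top,\qquad W_j=U_jD_j^{-1},\qquad y_u=D_jU_j^\top e_u\quad(u\in G_j).$$

3. Find vectors $f_{j,h}\in\mathbb R^{d_j}$, $h\in\mathbb Z_j$, with $\sum_hf_{j,h}f_{j,h}^\top=I$, and expansions
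$$y_u=\sum_ha_{u,h}f_{j,h},\qquad |a_{u,h}|\le\alpha_j:=\kappa\sqrt{L\tau}\,j^{-3/2}.$$

4. For $u\in G_j$ and $l\le L$, draw independent uniform variables $h_u\in\mathbb Z_j$, $s_{j,l}\in\mathbb Z_j$, $\varepsilon_u\in\{\pm1\}$ and $\omega_{u,l}\in[-1,1]$. Set
$$b_{u,l}=\operatorname{sign}\big(a_{u,h_u+s_{j,l}}-\alpha_j\omega_{u,l}\big),\qquad \hat y_{u,l}=j\,\alpha_j\,b_{u,l}\,f_{j,h_u+s_{j,l}} .$$

5. Give $u$ the label $(j,h_u,\varepsilon_u,b_{u,1},\dots,b_{u,L})$ and the vector
$$x_u=\varepsilon_uQ_j\sum_{w\in G_j:\,h_w=h_u}\varepsilon_we_w+\frac1L\sum_{l=1}^LW_j\hat y_{u,l}.$$

**Output:** the partition by labels and the rounding (1).

---

When $d_j=0$, we omit Step 3, the bits $b_{u,l}$ and the second term of $x_u$. Otherwise $\|y_u\|^2\le M_{uu}\le L\tau/j^2$, so Step 3 is feasible by Lemma 1. It can be carried out by drawing random frames until the linear programs for the $a_{u,h}$ are all feasible, which takes at most two draws on average. The expected running time is therefore polynomial in $n$, $k$ and $L$. The number of labels is at most $\sum_j j\,2^{L+1}<2^{L+2}k$.

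The design is motivated by the error of (2), whose leading term has variance of order $\|BA\|_F^2/k$. Removing the leading eigenvectors gains a second factor of $k$. The removed part cannot be stored exactly, since it must also be constant on communities. Recording one bit per eigenvector at every node would need exponentially many communities. Instead, each node records only $L$ bits, and its label $h_u$ determines which coordinates they describe.

## 4 Theory

We begin with the rounding error for a fixed network. The first bound is a variance calculation of the usual CountSketch type, included as a baseline.

**Proposition 1.** *For all $A,B\in\mathcal S_n$, the rounding (1)–(2) satisfies $\mathbb E\langle A,\tilde B-B\rangle^2\lesssim\|A\|_F^2\|B\|_F^2/K$.*

**Theorem 1.** *Algorithm 1 produces at most $2^{L+2}k$ communities. For every $B\in\mathcal S_n$ with $B^2\preceq M$ and every $A\in\mathcal S_n$,*
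$$\mathbb E\langle A,\tilde B-B\rangle^2\lesssim\sum_{u=1}^n\|A_u\|^2\Big(\frac{\operatorname{tr}M}{k^2}+\frac{M_{uu}}L\Big).$$

The algorithm does not see $A$, so this bound can be averaged over any distribution of networks. We do so under two assumptions.

**Assumption 1 (Linear model).** For each $t\le T$, $Y_t=\langle A,B_t\rangle+\epsilon_t$, where $B_t\in\mathcal S_n$ and $\|B_t\|_F\le1/n$. The errors $\epsilon_t$ are independent standard normal variables, independent of $A$.

**Assumption 2 (Standardized edges).** For all $u\ne v$, $\mathbb EA_{uv}=0$ and $\mathbb EA_{uv}^2\le1$.

The edges may be arbitrarily dependent. The radius $1/n$ fixes the scale so that each signal $\langle A,B_t\rangle$ has variance at most one. For radius $\rho/n$, all approximation errors below are multiplied by $\rho^2$. Define
$$\Phi=n\log(1+K^2/n).$$

**Theorem 2.** *For all $T\ge1$ and $1\le K\le n/4$,*
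$$\sup\ \min_{Z\in\mathcal Z_{n,K}}\ \frac1T\sum_{t=1}^T\mathcal E(Z,B_t)\ \asymp\ \frac1{K+\Phi/T},$$
*where the supremum is over all $B_1,\dots,B_T$ and all laws of $A$ satisfying Assumptions 1 and 2. The upper bound is attained in expectation by a randomized polynomial-time algorithm that uses only $B_1,\dots,B_T$.*

For one response the rate is $K^{-2}$ when $K\le\sqrt n$, and further communities improve it only logarithmically. The lower bound does not rely on irregular coefficients: in its construction the $B_t$ are block-constant with at most $4K+1$ communities.

For comparison, allow an unsupervised method to know the law of $A$ exactly, and to randomize.

**Corollary 1.** *For $1\le K\le n/4$, under Assumption 2,*
$$\sup_{\text{law of }A}\ \ \inf_{\text{law of }Z}\ \ \sup_{\|B\|_F\le1/n}\mathbb E\,\mathcal E(Z,B)\ \asymp\ \frac1K .$$

In the worst case, then, no unsupervised method beats a uniformly random parcellation by more than a constant factor. Supervision gains a factor of order $1+\Phi/(KT)$. For one response this gain peaks at order $\sqrt n$, when $K\asymp\sqrt n$. It disappears once the parcellation must serve $T\gtrsim\Phi/K$ responses, which for $K\le\sqrt n$ means $T\gtrsim K$.

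The same rates govern estimation. Suppose we observe $N$ independent subjects, and evaluate predictions on a new network $A$.

**Theorem 3.** *Let $1\le K\le n/4$ and $1\le N\le\binom n2^2$. Over all models satisfying Assumptions 1 and 2 with $\|A\|_F\le n$ almost surely,*
$$\inf_{\hat Z,\hat C_1,\dots,\hat C_T}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\langle A,B_t-\hat Z\hat C_t\hat Z^\top\rangle^2\ \asymp\ \frac1{\sqrt N}+\frac1{K+\Phi/T}.$$
*If $\hat Z$ may not depend on the responses, the rate is $N^{-1/2}+K^{-1}$. Both rates are attained in randomized polynomial time.*

For one response and $N\le n^2$, the rate $N^{-1/2}$ therefore needs on the order of $N^{1/4}$ supervised communities, or $N^{1/2}$ unsupervised ones. The bound has no term $n\log K/N$ for searching over partitions, so it remains informative with fewer subjects than nodes.

One might hope to attain these rates by clustering the marginal covariances $\mathbb E[YA]$. This fails even when they are known exactly.

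**Proposition 2.** *Let $T=1$, let $n$ exceed an absolute constant, and let $K\le n/4$. For every map $\psi:\mathcal S_n\to\mathcal Z_{n,K}$, there is a model satisfying Assumptions 1 and 2, with all edge variances equal to one, such that*
$$\operatorname{Var}\langle A,B\rangle=\tfrac1{18},\qquad \mathcal E\big(\psi(\mathbb E[YA]),B\big)\ge\tfrac1{36}.$$

This covers the population version of the spectral method of Arroyo and Levina (2020), with any deterministic implementation of $K$-means. It does not cover their ADMM refinement, and the example lies outside the model for which they prove consistency.

Our last result shows how little of a parcellation is determined by attaining the optimal worst-case rate.

**Proposition 3.** *Let $T=1$ and $K^2\le n$, and suppose Assumptions 1 and 2 hold. Let $V$ contain each node independently with probability $K^2/n$. Then $V$ can be divided into $K$ communities so that regression on the cells inside $V$ has expected excess risk $O(K^{-2})$.*

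Consequently, any atlas can be brought to error $O(K^{-2})$ by moving about $K^2$ randomly chosen nodes into $K$ new communities.

**Example.** Three designs show what the bounds measure.

a) If the edges are independent, then $\operatorname{Var}\langle A,B\rangle\le2/n^2$ and the upper bounds are trivial. They are informative when the response depends on directions in which many edges vary together.

b) Let $A=(\eta\Theta+A')/\sqrt2$. Here $\Theta\in\mathcal S_n$ is any sign pattern, $\eta$ is a random sign, and $A'$ is independent of $\eta$ and satisfies Assumption 2. For $B=\Theta/n^2$ the signal variance is at least $(1-1/n)^2/2$. A typical $\Theta$ has no block structure, yet $K\le\sqrt n$ supervised communities explain all but $O(K^{-2})$ of the signal, whatever the law of $A'$.

c) Suppose each of $2K$ groups of nodes connects to one further group with its own random strength, and all other edges are zero. For any parcellation, the cell totals span at most $K$ linear combinations of these $2K$ strengths. This is why an unsupervised parcellation cannot benefit from all of its cells.

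## 5 Discussion

Supervision can square the effective number of communities, and it does so without any true community structure. This supports block-constant regression as a general method of dimension reduction. It also calls for care in interpretation. Better accuracy than an atlas does not by itself show that the fitted communities are functional systems, as Example (b) and Proposition 3 demonstrate.

Our rates are worst-case, the constants have not been optimized, and we report no experiments. The communities produced by Algorithm 1 need not be balanced or spatially contiguous. It remains open how much of the gain survives a contiguity constraint, and whether local optimization from a spectral start attains the rate of Theorem 2.

## A Appendix: Proofs

### A.1 Rounding error

We use one elementary fact repeatedly. If the coefficients $c$ are independent of the independent random signs $\varepsilon_u$, and both sums run over tuples of distinct indices, then
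$$\mathbb E\Big(\sum c_{u_1\dots u_p}\varepsilon_{u_1}\cdots\varepsilon_{u_p}\Big)^2\le p!\sum\mathbb E\,c_{u_1\dots u_p}^2 . \tag{3}$$
This follows from the orthogonality of monomials on different index sets, and the Cauchy–Schwarz inequality over the $p!$ orderings of each set.

**Proof of Theorem 1.** Fix the outcome of Step 3 and put
$$\Lambda=\tau\sum_u\frac{\|A_u\|^2}{k_u^2}.$$
If $k_u<k$, then $4k_u^2M_{uu}>L\tau$. Hence $\tau/k_u^2\le\tau/k^2+4M_{uu}/L$ for every $u$, and it suffices to bound the error by a constant multiple of $\Lambda$. From $B^2\preceq M$, the symmetry of $A$, and $2/(k_uk_v)\le k_u^{-2}+k_v^{-2}$, we have
$$\|B\|_F^2\le\tau,\qquad \tau\sum_{u,v}\frac{A_{uv}^2}{k_uk_v}\le\Lambda. \tag{4}$$
Step 2 gives $\|Q_jMQ_j\|\le2\tau/j$ and $W_j^\top MW_j=I$. Using $B^2\preceq M$ again, and the eigenvalue threshold for the last bound,
$$\|BQ_j\|^2\le\frac{2\tau}j,\qquad\|BW_j\|\le1,\qquad\|W_j\|^2\le\frac j{2\tau}. \tag{5}$$

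*Decomposition.* Write $u\sim w$ if $k_u=k_w$, and let $Q=\sum_jQ_j$, an orthogonal projection. For $u\ne w$, let
$$\chi_{uw}=\varepsilon_u\varepsilon_w\mathbf 1\{u\sim w,\ h_u=h_w\}.$$
For $u\in G_j$ we have $Qe_u+W_jy_u=e_u$. Therefore $x_u=e_u+\zeta_u+\xi_u$, where
$$\zeta_u=Q\sum_{w\ne u}\chi_{uw}e_w,\qquad\xi_u=\frac1L\sum_l\xi_{u,l},\qquad\xi_{u,l}=W_j(\hat y_{u,l}-y_u).$$
Expanding (1) gives $\langle A,\tilde B-B\rangle=2S_1+2S_2+S_3+2S_4+S_5$, with
$$S_1=\sum_u\xi_u^\top BA_u,\qquad S_2=\sum_u\zeta_u^\top BA_u,\qquad S_3=\sum_{u\ne v}A_{uv}\,\xi_u^\top B\xi_v,$$
$$S_4=\sum_{u\ne v}A_{uv}\,\zeta_u^\top B\xi_v,\qquad S_5=\sum_{u\ne v}A_{uv}\,\zeta_u^\top B\zeta_v .$$
We show that each has second moment $O(\Lambda)$.

*Moments of $\xi$.* The index $h_u+s_{j,l}$ is uniform given all the shifts $s$, and also given all the labels $h$. Given $(h,s)$, the mean of $b_{u,l}$ is $a_{u,h_u+s_{j,l}}/\alpha_j$. So, conditionally on either $s$ or $h$, the vector $\hat y_{u,l}$ has mean $y_u$ and second moment matrix $j\alpha_j^2I=\kappa^2L\tau j^{-2}I$. With $\Gamma_j=\kappa^2\tau j^{-2}W_jW_j^\top$, we obtain two facts.

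- **(I)** Given $s$, the families $(\xi_{u,l})_{l}$ are independent over $u$. Each $\xi_{u,l}$ has mean zero and covariance at most $L\Gamma_{k_u}$.
- **(II)** Given $h$, the families $(\xi_{u,l})_u$ are independent over $l$. Each $\xi_{u,l}$ has mean zero.

Together they give $\mathbb E\xi_u\xi_u^\top\preceq\Gamma_{k_u}$. By (5),
$$\Gamma_j\preceq\frac{\kappa^2}{2j}I,\qquad B\Gamma_jB\preceq\frac{\kappa^2\tau}{j^2}I. \tag{6}$$

*The terms $S_1$ and $S_2$.* By (I) and (6),
$$\mathbb ES_1^2\le\sum_uA_u^\top B\Gamma_{k_u}BA_u\le\kappa^2\Lambda.$$
Since $S_2=\sum_{u\ne w}\chi_{uw}(QBA_u)_w$, inequalities (3) and (5) give
$$\mathbb ES_2^2\le2\sum_u\frac{\|Q_{k_u}BA_u\|^2}{k_u}\le4\Lambda .$$

*The term $S_3$.* Fix $u\ne v$ and put $t_{ll'}=\xi_{u,l}^\top B\xi_{v,l'}$. By (I), (4) and (6),
$$\mathbb Et_{ll'}^2\le \frac{L^2\kappa^4\tau}{4k_uk_v}.$$
By (II), $\mathbb E\,t_{l_1l_2}t_{l_3l_4}=0$ whenever some value occurs exactly once among $l_1,\dots,l_4$. At most $3L^2$ quadruples remain. Since $\xi_u^\top B\xi_v=L^{-2}\sum_{l,l'}t_{ll'}$, Cauchy–Schwarz gives $\mathbb E(\xi_u^\top B\xi_v)^2\le\kappa^4\tau/(k_uk_v)$. Terms for different unordered pairs $\{u,v\}$ are orthogonal by (I). Hence (4) gives $\mathbb ES_3^2\le2\kappa^4\Lambda$.

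*The term $S_4$.* Write $S_4=\sum_{u\ne w}\chi_{uw}g_{uw}$, with $g_{uw}=\sum_{v\ne u}A_{uv}(QB\xi_v)_w$. The $g_{uw}$ do not involve the signs $\varepsilon$, and $h_u$ is independent of $(h_w,g_{uw})$. By (3), (I), (6) and (4),
$$\mathbb ES_4^2\le2\sum_{u,w}\frac{\mathbb Eg_{uw}^2}{k_u}\le2\sum_{u,v}\frac{A_{uv}^2}{k_u}\,\mathbb E\|B\xi_v\|^2\le\kappa^2\tau\sum_{u,v}\frac{A_{uv}^2}{k_uk_v}\le\kappa^2\Lambda .$$

*The term $S_5$.* Let $H=QBQ$, so that $\|H\|_F^2\le\tau$ and
$$S_5=\sum_{u\ne v,\ w\ne u,\ z\ne v}A_{uv}H_{wz}\chi_{uw}\chi_{vz}.$$
For distinct $u,v\in G_j$ and numbers $c_w$ indexed by $G_j\setminus\{u,v\}$, direct expansion gives
$$\mathbb E\Big(\sum_wc_w\mathbf 1\{h_u=h_v=h_w\}\Big)^2\le\frac1{j^2}\sum_wc_w^2+\frac1{j^3}\Big(\sum_wc_w\Big)^2. \tag{7}$$
We split $S_5$ according to which indices coincide. The following cases are exhaustive.

(a) *All four indices are distinct.* By (3) and (4), this part has second moment at most
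$$24\sum \frac{A_{uv}^2H_{wz}^2}{k_uk_v}\le24\Lambda.$$

(b) *$w=z$.* The three nodes lie in one group $G_j$, and $\chi_{uw}\chi_{vw}=\varepsilon_u\varepsilon_v\mathbf 1\{h_u=h_v=h_w\}$. Since $B$ has zero diagonal,
$$\Big|\sum_{w\in G_j}H_{ww}\Big|=|\operatorname{tr}(Q_jB)|=|\operatorname{tr}(U_j^\top BU_j)|\le\sqrt{j\tau/2}.$$
Omitting $u$ and $v$ changes this sum by at most $\sqrt{2\tau}$, so the square of the remaining sum is at most $5j\tau$. With $c_w=H_{ww}$, the right side of (7) is then at most $6\tau/j^2$. By (3), this part has second moment at most $12\Lambda$.

(c) *$w=v$ and $z\ne u$.* Again the three nodes lie in one group, and $\chi_{uv}\chi_{vz}=\varepsilon_u\varepsilon_z\mathbf 1\{h_u=h_v=h_z\}$. For fixed $u,z$, apply (7) to the sum over $v$, with $c_v=A_{uv}H_{vz}$. Both $\sum c_v^2$ and $(\sum c_v)^2$ are at most $\|A_u\|^2\|He_z\|^2$. By (3), the second moment is at most
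$$4\sum_{u,z}\frac{\|A_u\|^2\|He_z\|^2}{k_u^2}\le4\Lambda.$$
The case $z=u$, $w\ne v$ is symmetric.

(d) *$w=v$ and $z=u$.* This part equals $\sum_{u\sim v,\,u\ne v}A_{uv}H_{uv}\mathbf 1\{h_u=h_v\}$. By Cauchy–Schwarz, its squared mean is at most $\|H\|_F^2\sum A_{uv}^2/k_u^2\le\Lambda$. The indicators for different unordered pairs are pairwise independent, and $H_{uv}^2\le2\tau/k_u$ by (5). So its variance is at most $2\sum_{u\sim v} A_{uv}^2H_{uv}^2/k_u\le4\Lambda$.

The triangle inequality in $L^2$ completes the proof. ∎

**Proof of Proposition 1.** Repeat the preceding calculation with a single group, $k_u=k$, $Q=I$, $\xi_u=0$ and $\tau=\|B\|_F^2$. Only $S_2$ and $S_5$ remain, and the trace in case (b) is zero. The first bound in (5) is replaced by $\|B\|^2\le\tau$. That bound was used only for $S_2$ and in case (d), and the replacement costs a factor of at most $k$. The error is therefore $O(k\Lambda)=O(\|A\|_F^2\|B\|_F^2/k)$. ∎

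### A.2 Approximation rates

The lower bound needs two lemmas.

**Lemma 2.** *Let $x$ be uniform on $\{\pm1\}^p$, and let $P$ be an orthogonal projection of rank at most $p/2$. Then $\mathbb P(\|x-Px\|^2\le p/4)\le e^{-p/50}$.*

*Proof.* Let $g$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb Ee^{\|Px\|^2/6}=\mathbb Ee^{x^\top Pg/\sqrt3}\le\mathbb Ee^{\|Pg\|^2/6}\le(3/2)^{p/4}.$$
By Markov's inequality, $\mathbb P(\|Px\|^2\ge3p/4)\le e^{-p/8}(3/2)^{p/4}\le e^{-p/50}$. ∎

Put $m=2K$. Call an $m\times K$ matrix a *table* if its entries are nonnegative integers with sum at most $n$.

**Lemma 3.** *For every integer $q\ge\min\{m,200\Phi/m\}$, there is an $m\times q$ matrix $X$ with columns of norm $\sqrt m$ such that*
$$\|X-P_\Pi X\|_F^2\ge qm/4\quad\text{for every table }\Pi,$$
*where $P_\Pi$ is the projection onto the column space of $\Pi$.*

*Proof.* Each $P_\Pi$ has rank at most $m/2$. If $q\ge m$, let the columns of $X$ cycle through $\sqrt m\,e_1,\dots,\sqrt m\,e_m$. Then $XX^\top\succeq m\lfloor q/m\rfloor I\succeq(q/2)I$, and the claim follows.

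If $q<m$, then $4K^2>qm\ge200\Phi$. This forces $K^2>n$, because otherwise $\Phi\ge K^2\log2$. In particular $\Phi>n\log 2$. The logarithm of the number of tables is
$$\log\binom{n+2K^2}n\le n\log(1+2K^2/n)+n\le2\Phi+\frac\Phi{\log2}<4\Phi .$$
Take $X$ to have independent random signs. By Lemma 2 with $p=qm$, the claim fails for a given table with probability at most $e^{-qm/50}\le e^{-4\Phi}$. A union bound finishes the proof. ∎

**Proof of Theorem 2.**

*Upper bound.* If $K<8$, the claimed rate is of constant order and the zero predictor has error at most one. Assume $K\ge8$ and that the $B_t$ are not all zero. Since $\mathbb E\|A\|_F^2\le n^2$, Proposition 1 gives error $O(1/K)$ for each $t$. It remains to obtain $O(T/\Phi)$.

Let $x=K^2/n$ and $L=\max\{1,\lfloor\frac14\log_2x\rfloor\}$. Then $2^{L+2}\le K$. This is clear if $L=1$, and otherwise $K\ge x\ge256$ and $2^L\le K^{1/4}$. Let $k$ be the largest power of two with $2^{L+2}k\le K$. Since $4^L\le\max\{4,\sqrt x\}$ and $\log(1+x)\le\min\{x,\sqrt x\}$,
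$$k^2\ge\frac{K^2}{64\cdot4^L}\ge\frac n{256}\min\{x,\sqrt x\}\ge\frac\Phi{256}.$$
Also $nL\gtrsim\Phi$. Apply Theorem 1 with $M=\sum_tB_t^2$, so that $\tau\le T/n^2$. Using $\mathbb E\|A_u\|^2\le n$, we obtain for each $t$
$$\mathbb E\langle A,\tilde B_t-B_t\rangle^2\lesssim\frac{n^2\tau}{k^2}+\frac{n\tau}L\lesssim\frac T\Phi .$$
Choosing the algorithm with the better bound gives $\min\{1/K,T/\Phi\}\le2/(K+\Phi/T)$.

*Lower bound.* Let
$$r=\big\lceil\min\{m,200\Phi/m\}/T\big\rceil,$$
so that $r\le m\le n/2$. Take $X$ from Lemma 3 with $q=rT$, and split it into $m\times r$ blocks $X^1,\dots,X^T$. Choose disjoint node sets $I_1,\dots,I_m$ of size $n_1$ and $J_1,\dots,J_r$ of size $n_2$, where
$$n_1=\Big\lfloor \frac n{2m}\Big\rfloor\ge \frac n{4m},\qquad n_2=\Big\lfloor \frac n{2r}\Big\rfloor\ge \frac n{4r}.$$

Let $R$ be an $m\times r$ matrix of independent random signs. For $u\in I_i$ and $v\in J_j$, set
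$$A_{uv}=R_{ij},\qquad(B_t)_{uv}=X^t_{ij}/n^2,$$
and extend by symmetry. Every other edge gets its own independent random sign and coefficient zero. Then $\|B_t\|_F^2=2n_1n_2mr/n^4\le1/n^2$, so both assumptions hold.

Fix any $Z$ and $C$. Let $\Pi_{ic}$ and $\Pi'_{jc}$ count the nodes of $I_i$ and $J_j$ in community $c$. The coefficient of $R_{ij}$ in $\langle A,B_t-ZCZ^\top\rangle$ is
$$2\Big(\frac{n_1n_2}{n^2}X^t-\Pi C\Pi'^\top\Big)_{ij}.$$
The matrix $\Pi$ is a table, and the columns of $\Pi C\Pi'^\top$ lie in its column space. Hence
$$\frac1T\sum_t\mathcal E(Z,B_t)\ge\frac{4n_1^2n_2^2}{Tn^4}\|X-P_\Pi X\|_F^2\ge\frac1{64Tm^2r^2}\cdot\frac{rTm}4=\frac1{256\,mr}.$$
Finally, $mr\le2K+200\Phi/T$. ∎

**Proof of Corollary 1.** The upper bound follows from Proposition 1, and is trivial for $K=1$. For the lower bound, use the preceding construction with $T\ge\Phi$. Every $Z$ has average error $\gtrsim1/K$ over $B_1,\dots,B_T$. So for every law of $Z$, some $B_t$ has expected error $\gtrsim1/K$. ∎

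### A.3 Estimation and interpretation

**Proof of Theorem 3.**

*Upper bound.* For each response, run one pass of projected stochastic gradient descent (Nemirovski et al., 2009) on the ball $\{F\in\mathcal S_n:\|F\|_F\le1/n\}$. Start at $F_1=0$, and use step size $\gamma=1/(n^2\sqrt N)$ with gradients
$$g_i=2\big(\langle A^{(i)},F_i\rangle-Y_t^{(i)}\big)A^{(i)}.$$
These are unbiased for the gradient of the convex function $\varphi(F)=\mathbb E\langle A,F-B_t\rangle^2$, and $\mathbb E\|g_i\|_F^2\le20n^2$. Since projection is a contraction,
$$\mathbb E\|F_{i+1}-B_t\|_F^2\le\mathbb E\|F_i-B_t\|_F^2-2\gamma\,\mathbb E\varphi(F_i)+20\gamma^2n^2 .$$
Summing and using convexity, the average $\hat B_t=N^{-1}\sum_{i\le N}F_i$ satisfies $\mathbb E\varphi(\hat B_t)\le11/\sqrt N$.

Since $\|\hat B_t\|_F\le1/n$, we may apply the algorithm of Theorem 2 to $\hat B_1,\dots,\hat B_T$, conditionally on the sample. The triangle inequality gives the first upper bound. Using Proposition 1 instead gives the second.

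*Lower bound.* The networks constructed for Theorem 2 have $|A_{uv}|\le1$, so the term $1/(K+\Phi/T)$ is unavoidable. If $\hat Z$ ignores the responses, its law does not depend on the coefficients. Setting every $B_t$ equal to the worst matrix from the proof of Corollary 1 then gives the term $1/K$.

For the term $N^{-1/2}$, let $p=\binom n2$ and $d=\lceil\sqrt N\rceil\le p$. Choose $d$ disjoint sets of $s=\lfloor p/d\rfloor$ edges. Give all edges in the $j$th set a common random sign $\eta_j$, independently over $j$, and set the remaining edges to zero. For response $t$, give the edges in the $j$th set the coefficient $\theta_{tj}/(2s)$, with $\theta_{tj}=\pm1/(2d)$. Then
$$\langle A,B_t\rangle=\sum_j\theta_{tj}\eta_j,\qquad\|B_t\|_F^2=\frac1{8ds}\le\frac1{4p}\le\frac1{n^2}.$$
Every linear predictor has the form $\sum_j\hat\theta_{tj}\eta_j$, with excess risk $\|\hat\theta_t-\theta_t\|^2$. Two parameters that differ in one sign give sample distributions at Kullback–Leibler divergence $N/(2d^2)\le1/2$, hence at total variation distance at most $1/2$.

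We now use Assouad's argument (Tsybakov, 2009, Chapter 2). Under the uniform prior on signs, each sign is misestimated with probability at least $1/4$, and each such error costs at least $1/(4d^2)$. The average risk is therefore at least $1/(16d)\gtrsim N^{-1/2}$. ∎

**Proof of Proposition 2.** Let $p=\binom n2$. For each $Z$, the matrices in $\mathcal S_n$ that are constant on cells form a subspace of dimension at most $K(K+1)/2\le p/2$. For large $n$ we have $K^ne^{-p/50}<1$. By Lemma 2, there is a sign pattern $\Theta\in\mathcal S_n$ whose squared Frobenius distance from each of these subspaces is at least $p/2\ge n^2/8$.

Put $Z=\psi(\Theta/6)$. Let $\Theta'$ be obtained by averaging $\Theta$ over the cells of $Z$, and let $\Theta''_{uv}=\sqrt{1-(\Theta'_{uv})^2}$ for $u\ne v$, with zero diagonal. Both matrices are constant on cells, so both are orthogonal to $\Delta=\Theta-\Theta'$. With independent random signs $\eta_1,\eta_2,\eta_3$, define
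$$A=\frac{\eta_1\Theta+\eta_2\Theta'+\eta_3\Theta''}{\sqrt2},\qquad B=\frac\Delta{3\|\Delta\|_F^2}.$$
Every edge has variance one, $\|B\|_F\le1/n$, and $\langle A,B\rangle=\eta_1/(3\sqrt2)$. Thus $\mathbb E[YA]=\Theta/6$, and $\psi$ returns $Z$.

The matrices $\Theta$ and $\Theta'$ have the same cell totals. So every predictor based on $Z$ has the form $c(\eta_1+\eta_2)+c'\eta_3$. Its excess risk is at least
$$\min_c\Big\{\Big(\frac1{3\sqrt2}-c\Big)^2+c^2\Big\}=\frac1{36}. \qquad ∎$$

**Proof of Proposition 3.** We may assume $K\ge8$. Let $\pi=K^2/n$ and $\delta_u=\mathbf 1\{u\in V\}$, and set $B'_{uv}=B_{uv}\delta_u\delta_v/\pi^2$. The variables $\nu_u=\delta_u/\pi-1$ are independent and centered, with variance at most $1/\pi$. We have
$$\langle A,B'-B\rangle=2\sum_u\nu_u\,A_u^\top Be_u+\sum_{u\ne v}A_{uv}B_{uv}\nu_u\nu_v .$$
The two sums are orthogonal, so the second moment is at most $(4n/\pi+2/\pi^2)\|B\|_F^2\le6/K^2$.

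If $B'=0$, no rounding is needed. Otherwise apply Theorem 1 on the node set $V$, with $M=(B')^2$, $L=1$, and $k$ the largest power of two not exceeding $K/8$. Given $V$, the rounding error is at most a constant multiple of
$$\|B'\|_F^2\big(|V|^2/K^2+|V|\big).$$
Conditionally on $\delta_u=\delta_v=1$, the size $|V|$ is 2 plus a binomial variable with mean at most $K^2$. The last factor therefore has conditional mean $O(K^2)$. Summing over the entries of $B'$, the expected rounding error is $O(K^2\|B\|_F^2/\pi^2)=O(K^{-2})$. The triangle inequality completes the proof. ∎

## References

Arroyo, J. and Levina, E. (2020). Simultaneous prediction and community detection for networks with application to neuroimaging. arXiv:2002.01645.

Arslan, S., Ktena, S. I., Makropoulos, A., Robinson, E. C., Rueckert, D., and Parisot, S. (2018). Human brain mapping: a systematic comparison of parcellation methods for the human cerebral cortex. *NeuroImage*, 170.

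Boedihardjo, M., Strohmer, T., and Vershynin, R. (2023). Covariance loss, Szemerédi regularity, and differential privacy. arXiv:2301.02705.

Charikar, M., Chen, K., and Farach-Colton, M. (2004). Finding frequent items in data streams. *Theoretical Computer Science*, 312.

Chen, W.-N., Kairouz, P., and Özgür, A. (2020). Breaking the communication-privacy-accuracy trilemma. *Advances in Neural Information Processing Systems*, 33.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

Gao, C., Lu, Y., and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*, 43.

Kabán, A. (2014). New bounds on compressive linear least squares regression. *AISTATS*.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41.

Kessler, D., Levin, K., and Levina, E. (2022). Predicting responses from weighted networks with node covariates in an application to neuroimaging. arXiv:2210.17519.

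Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56. Numbering follows arXiv:math/0611343.

Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. *Advances in Neural Information Processing Systems*, 22.

Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. (2021). Hutch++: optimal stochastic trace estimation. *Symposium on Simplicity in Algorithms*.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19.

Power, J. D. et al. (2011). Functional network organization of the human brain. *Neuron*, 72.

Salehi, M., Greene, A. S., Karbasi, A., Shen, X., Scheinost, D., and Constable, R. T. (2020). There is no single functional atlas even for a single individual: functional parcel definitions change with task. *NeuroImage*, 208.

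Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
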